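\documentclass{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\sF}{\mathcal F}
\newcommand{\sL}{\mathcal L}
\newcommand{\sT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}

\title{The Time Cost of Randomized Threshold Strategies\\ for Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any law which can be reached by stopping a Brownian motion can also be reached by a randomized threshold rule, that is, by the first exit from an interval drawn at time zero. This note asks how much longer such a rule may have to take. For every $p \geq 1$ we show that the $L^p$ norm of the duration may have to grow by a factor arbitrarily close to an explicit constant $\lambda_p$, which is of order $p^2$. For $p \geq 5$ we prove that the factor $\lambda_p$ always suffices. It is achieved by pairing the two thresholds in opposite order, which minimizes the duration in convex order among integrable randomized threshold rules with a given target. For $p=2,3,4$ we determine the best factor only to within $7\%$, and for $p$ just above $1$ we show that it exceeds $\lambda_p$. For the Hall embedding we find the exact factor when $p=2$.
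\end{abstract}

\begin{center}
\line(1,0){420}
\end{center}

\section{Introduction and main results}

Let $X=(X_t)_{t \geq 0}$ be a Brownian motion started at zero. Write $\sT$ for the integrable stopping times, and $\sT_R$ for those among them which are randomized threshold rules. Henderson, Hobson and Zeng~\cite{HHZ} use the embedding of Hall~\cite{Hall} to show that randomized threshold rules generate every stopped law of a regular diffusion. An agent who cares only about the law $\sL(X_\tau)$ therefore needs no other rules.

We ask how far this conclusion extends to an agent who also cares about the wait. Nothing is lost in the mean, since $\E[\tau] = \E[X_\tau^2]$ on $\sT$. For the higher moments, define
\begin{equation}
\label{eq:K}
K_p = \sup_{\tau :\, 0 < \|\tau\|_p < \infty} \; \inf \left\{ \frac{\|\sigma\|_p}{\|\tau\|_p} : \sigma \in \sT_R, \ \sL(X_\sigma) = \sL(X_\tau) \right\}, \qquad p \geq 1 .
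\end{equation}
The inner problem has an explicit solution which does not depend on $p$. We call it the antitone rule, because it pairs distant upper thresholds with nearby lower thresholds.

\begin{mres}[See Theorem~\ref{thm:order} below]
Among the rules in $\sT_R$ with a given stopped law, the antitone rule is the smallest in convex order, and the original embedding of Skorokhod is the largest.
\end{mres}

For $q \geq 2$ let $z_q$ be the largest zero of the parabolic cylinder function $D_q$. For integer $q$ this is the largest zero of the Hermite polynomial $He_q$. With $\zeta$ the Riemann zeta function, set
\begin{equation}
\label{eq:lambda}
\gamma_p = 4\,(1-4^{-p}) \left( \frac{2}{\pi^2} \right)^{p} \Gamma(p+1)\, \zeta(2p), \qquad \lambda_p = \gamma_p^{1/p} \, z_{2p}^2 .
\end{equation}
Thus $\lambda_1=1$, $\lambda_2 = \sqrt 2 + \sqrt 3$ and, since $z_q^2 \sim 4q$, $\lambda_p \sim 16p^2/(e\pi^2)$ for large $p$.

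\begin{mres}[See Theorem~\ref{thm:sharp} below]
$K_p \geq \lambda_p$ for every real $p \geq 1$, and $K_p = \lambda_p$ for every real $p \geq 5$.
\end{mres}

To restate this in terms of optimal stopping, let $H$ be a real function on laws, and for $\tau \in L^p$ put $V_k(\tau) = H(\sL(X_\tau)) - k\, \E[\tau^p]$.

\begin{cor}
\label{cor:stop}
Suppose $p \geq 5$ and $k,k'>0$. If $k' \leq k/\lambda_p^{p}$ then, for every $H$,
\[ \sup_{\sigma \in \sT_R \cap L^p} V_{k'}(\sigma) \geq \sup_{\tau \in \sT \cap L^p} V_k(\tau). \]
If $k' > k/\lambda_p^{p}$ then there is an $H$ of the form $H(\nu) = \int u \, d\nu$ for which the left side is zero and the right side is infinite.
\end{cor}

Some restriction on $p$ is unavoidable: $K_p > \lambda_p$ for all $p>1$ close enough to $1$ (Proposition~\ref{prop:near1}). We do not find $K_p$ exactly for any $p \in (1,5)$. For the integers in that range we prove
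\begin{equation}
\label{eq:table}
3.146 < K_2 < 3.342, \qquad 6.462 < K_3 < 6.822, \qquad 10.896 < K_4 < 10.912 .
\end{equation}
The upper bound on $K_2$ comes from an exact result for the rule used in \cite{HHZ}.

\begin{mres}[See Theorem~\ref{thm:hall} below]
If $p=2$ and $\sigma$ in \eqref{eq:K} is required to be the Hall embedding, then the supremum equals $\sqrt{w(w-1)/(w-3)} = 3.341\ldots$, where $w>3$ solves $\pi (w-3)^3 = 48 w$.
\end{mres}

That $K_p$ is finite is classical. One bounds $\E[\sigma^p]$ by a multiple of $\E|X_\sigma|^{2p}$ (see Sawyer~\cite{Sawyer74} and Ob\l\'oj~\cite[Proposition 2.1]{Obloj}) and then applies the sharp inequality of Davis~\cite{Davis}. The multiple in the first step is at least the $p$th moment of the exit time from $(-1,1)$. So this route cannot give less than $7.03$ when $p=2$, or less than $(4+o(1))\lambda_p$ for large $p$. Our upper bound avoids that loss by means of a version of Davis's inequality with a remainder term, which absorbs the interaction between the two thresholds.

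\section{Problem specification and the problem in terms of couplings}

Throughout, $X$ is a standard Brownian motion in a filtration $\F = (\sF_t)_{t \geq 0}$, and $L$ is its local time at zero, normalized so that $|X|-L$ is a martingale. We write $\E_y$ when the starting point is $y$ rather than zero. As in \cite{HHZ}, randomization takes place at the outset.

\begin{ass}
There is an $\sF_0$-measurable random variable with the uniform law on $(0,1)$.
\end{ass}

For $a,b \in [0,\infty]$ let $\tau_{a,b} = \inf \{ t \geq 0 : X_t \notin (-a,b) \}$. Here $a$ and $b$ are distances from the starting point. The class $\sT_R$ consists of the integrable times $\tau_{A,B}$ with $(A,B)$ measurable for $\sF_0$. Non-integrable rules have infinite $L^p$ norm, so omitting them does not affect \eqref{eq:K}.

If $\tau \in \sT$ then $\nu = \sL(X_\tau)$ is centred with finite variance. We leave aside the trivial case $\nu = \delta_0$. Put $c = \int x^+ \nu(dx)$, so that $\E[L_\tau] = \E|X_\tau| = 2c$, and define probability measures on $(0,\infty)$ by
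\[ \nu_-(da) = c^{-1} a\, \nu(-da), \qquad \nu_+(db) = c^{-1} b \, \nu(db). \]
For $F \geq 0$ with $F(0)=0$, set
\[ C_F(a,b) = \left( \frac1a + \frac1b \right) \E[F(\tau_{a,b})], \]
and write $C_p$ when $F(t)=t^p$.

\begin{lem}
\label{lem:coupling}
To each $\sigma \in \sT_R$ with $\sL(X_\sigma)=\nu$ there corresponds a coupling $\rho$ of $\nu_-$ and $\nu_+$ such that
\begin{equation}
\label{eq:cost}
\E[F(\sigma)] = c \int C_F \, d\rho \qquad \text{for all $F$ as above.}
\end{equation}
Every coupling arises in this way.
\end{lem}

\begin{proof}
Let $\eta$ be the law of $(A,B)$. Since $\sigma$ is integrable, it vanishes almost surely on $\{(A,B) \notin (0,\infty)^2\}$. On $(0,\infty)^2$ put $\rho(da,db) = c^{-1} \frac{ab}{a+b} \eta(da,db)$. The rule $\tau_{a,b}$ stops at $b$ with probability $a/(a+b)$, so the second marginal of $\rho$ is $\nu_+$. Likewise the first is $\nu_-$. Conditioning on $(A,B)$ gives \eqref{eq:cost}.

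Conversely, given $\rho$, the measure $\eta = c(\frac1a+\frac1b)\rho + \nu(\{0\}) \delta_{(0,0)}$ has mass one and defines a rule with stopped law $\nu$. This rule has mean $\int x^2 \nu(dx)$, because $C_1(a,b)=a+b$.
\end{proof}

Let $G_\pm$ be the quantile functions of $\nu_\pm$ and let $\Theta$ be uniform on $(0,1)$. The product coupling gives the Hall embedding $\sigma_H$. The monotone coupling $(G_-(\Theta),G_+(\Theta))$ gives the embedding $\sigma_S$ of Skorokhod~\cite{Skorokhod}. The \emph{antitone rule} $\sigma_*$ is the one given by $(G_-(\Theta),G_+(1-\Theta))$.

\section{Characterizing the fastest randomized threshold rule}

Suppose $F(t) = \int_0^t f(s) ds$ with $f$ non-negative and non-decreasing. Then $F(\tau) = \int_0^\tau f(\tau-t)dt$, and the Markov property gives Kac's formula
\begin{equation}
\label{eq:kac}
\E[F(\tau_{a,b})] = \int_{-a}^b \frac{2 \min\{ a(b-y),\, b(a+y) \}}{a+b} \, \E_y[f(\tau_{a,b})] \, dy .
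\end{equation}
Equivalently,
\begin{equation}
\label{eq:green}
C_F(a,b) = 2 \int_0^\infty \left( 1 - \frac yb \right)^+ \E_y[f(\tau_{a,b})] \, dy + 2 \int_0^\infty \left( 1 - \frac ya \right)^+ \E_{-y}[f(\tau_{a,b})] \, dy .
\end{equation}

A function $C$ is supermodular if $C(a',b)-C(a,b)$ is non-decreasing in $b$ whenever $a<a'$. We use the following rearrangement inequality (Cambanis et al~\cite{CSS}). Suppose $C$ is continuous and supermodular with $0 \leq C(a,b) \leq a+b$, and fix two marginals with finite means. Then $\int C d\rho$ is minimized by the antitone coupling and maximized by the monotone coupling.

\begin{thm}
\label{thm:order}
Suppose $\nu$ is centred with finite variance, and $\sigma \in \sT_R$ has $\sL(X_\sigma)=\nu$. Then $\sigma_* \leq \sigma \leq \sigma_S$ in convex order.
\end{thm}

\begin{proof}
The three means agree, so it is enough to consider $F(t) = (t-k)^+$ with $k \geq 0$. For such $F$ the function $C_F$ is continuous and lies between $0$ and $a+b$. By \eqref{eq:cost} we need only show that it is supermodular.

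Fix a path with any starting point. Then $\tau_{a,b}$ is the minimum of $\inf\{t: X_t \leq -a\}$ and $\inf\{t : X_t \geq b\}$. Hence $f(\tau_{a,b})$ is the minimum of a non-decreasing function of $a$ and a non-decreasing function of $b$. Its increments in $a$ are therefore non-negative and non-decreasing in $b$. This remains true after multiplication by $(1-y/b)^+$. So the first term in \eqref{eq:green} is supermodular, and by symmetry so is the second.
\end{proof}

The same formulae give the two estimates which we need for powers. From now on $q=2p$.

\begin{lem}
\label{lem:C}
For $p \geq 1$ and $a,b>0$,
\[ \gamma_p \left( a^{q-1} + b^{q-1} \right) \leq C_p(a,b) \leq \gamma_p \frac{(a+b)^q}{b} . \]
\end{lem}

\begin{proof}
The eigenfunction expansion on $(0,1)$ gives $\int_0^1 \Prob_y(\tau_{0,1}>t) dy = \sum_{n \text{ odd}} \frac{8}{n^2\pi^2} e^{-n^2\pi^2t/2}$. Using also the symmetry $y \mapsto 1-y$,
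\begin{equation}
\label{eq:gamma}
2p \int_0^1 (1-y) \E_y[\tau_{0,1}^{p-1}] dy = p \int_0^1 \E_y[\tau_{0,1}^{p-1}] dy = 4 \Gamma(p+1) \sum_{n \text{ odd}} \left( \frac{2}{n^2\pi^2} \right)^p = \gamma_p .
\end{equation}
For the lower bound, replace $\tau_{a,b}$ by $\tau_{0,b}$ in the first term of \eqref{eq:green} and by $\tau_{a,0}$ in the second. Then use \eqref{eq:gamma} and scaling. For the upper bound, replace the minimum in \eqref{eq:kac} by $a(b-y)$. Rescaling \eqref{eq:gamma} to the interval $(-a,b)$ gives
\begin{equation}
\label{eq:upper}
\E[\tau_{a,b}^p] \leq \gamma_p \, a \, (a+b)^{q-1},
\end{equation}
which is the claim.
\end{proof}

\section{The time cost of mixed threshold rules}

\subsection{A remainder term in Davis's inequality}

Davis~\cite{Davis} proved that, for $q \geq 2$,
\begin{equation}
\label{eq:davis}
\sup_\tau \frac{\E|X_\tau|^q}{\E[\tau^{q/2}]} = z_q^{\,q},
\end{equation}
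where the supremum is over the non-zero bounded stopping times of $X$; see also Novikov~\cite{Novikov}. We will start the special function behind this inequality away from the origin. The next lemma controls the error that this creates.

\begin{lem}
\label{lem:short}
For $\tau \in \sT$ and $\theta>0$ we have $\E[\tau \wedge \theta] \leq \sqrt{8\theta/\pi} \; \E|X_\tau|$.
\end{lem}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. For $x \geq 0$ and $0 \leq t \leq \theta$ put
\[ v(x,t) = t + \int_0^{\theta-t} \left( 2\Phi(x/\sqrt s)-1 \right) ds . \]
Then $v(x,t) \geq t$ and $v(0,0)=0$. For $t<\theta$ we have $v_t + \frac12 v_{xx}=0$ and $0 \leq v_x \leq \sqrt{8\theta/\pi}$. It\^o's formula for $v(|X_t|,t)$ gives $\E[\tau \wedge \theta] \leq \E \int_0^{\tau \wedge \theta} v_x(0,t) dL_t \leq \sqrt{8\theta/\pi} \, \E[L_\tau]$.
\end{proof}

For real $s$ let $h_s(x) = e^{x^2/4} D_s(x)$. We use the standard relations (see \cite[Chapter 12]{NIST})
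\[ h_s' = s h_{s-1}, \qquad h_{s+1} = x h_s - s h_{s-1}, \qquad \lim_{x \to \infty} x^{-s} h_s(x) = 1 . \]
They imply that $h_s'' - xh_s' + sh_s=0$, and that
\begin{equation}
\label{eq:h}
e^{-x^2/2} h_{s-1}(x) = \int_x^\infty e^{-u^2/2} h_s(u) du, \qquad \left( \frac{h_s(x)}{x^s} \right)' = s(s-1) \frac{h_{s-2}(x)}{x^{s+1}} .
\end{equation}
Suppose $q \geq 4$. By the first identity, $h_{q-1},h_{q-2},\ldots$ are all positive on $[z_q,\infty)$. By the second, $x^{-s}h_s(x)$ increases to $1$ there for $s=q-1$ and $s=q-2$. Integrating the second identity with $s=q$ then gives
\begin{equation}
\label{eq:hlower}
h_q(x) \geq x^q - \tfrac12 q(q-1) x^{q-2}, \qquad x \geq z_q .
\end{equation}
For $\xi \geq z_q$ define
\begin{equation}
\label{eq:constants}
\begin{gathered}
\alpha = \frac{\xi^{q-1}}{h_{q-1}(\xi)} > 1, \qquad \kappa = \xi^q - \alpha h_q(\xi) = (q-1) \alpha h_{q-2}(\xi), \\
S = q\alpha + 2 \sqrt{q(q-1)\alpha(\alpha-1)/\pi} .
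\end{gathered}
\end{equation}
The main case is $\xi=z_q$, in which $\kappa$ is the constant in \eqref{eq:davis}.

\begin{prop}
\label{prop:remainder}
Suppose $q=2p \geq 4$ and $\xi \geq z_q$. Then for every stopping time $\tau \in L^p$,
\[ \E\left[ (1+|X_\tau|)^q \right] - 1 \leq \kappa \, \E[\tau^p] + S \, \E|X_\tau| . \]
\end{prop}

\begin{proof}
By Fatou's lemma, and since $\E|X_{\tau \wedge n}| \leq \E|X_\tau|$, we may take $\tau$ bounded. For $y \geq 1$ let $U(y,0) = \alpha y^q$, and for $t>0$ let
\[ U(y,t) = \begin{cases} \alpha t^p h_q(y/\sqrt t), & y \geq \xi \sqrt t \quad \text{(the outer region)}, \\ y^q - \kappa t^p, & y < \xi \sqrt t \quad \text{(the inner region)}. \end{cases} \]
Set $\Delta(y,t) = U(y,t) - y^q + \kappa t^p$. In the outer region $\Delta = t^p d(y/\sqrt t)$, where $d(x) = \alpha h_q(x) - x^q + \kappa$. We have $d(\xi)=0$. Also $d'(x) = q(\alpha h_{q-1}(x) - x^{q-1})$ vanishes at $\xi$ and is positive beyond it. Hence $\Delta \geq 0$, and $U$ is $C^1$ with $U_{yy}$ locally bounded and continuous off the parabola.

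In the outer region $U_t + \frac12 U_{yy}=0$. In the inner region
\[ U_t + \tfrac12 U_{yy} \leq p(q-1) t^{p-1} \left( \xi^{q-2} - \alpha h_{q-2}(\xi) \right) \leq 0, \]
because $\xi h_{q-2}(\xi) - h_{q-1}(\xi) = (q-2) h_{q-3}(\xi) > 0$. In both regions $0 \leq U_y \leq q \alpha y^{q-1}$. We apply It\^o's formula to $U(1+|X_t|,t)$. There is no contribution from the parabola, since $U$ is $C^1$, and we obtain
\begin{equation}
\label{eq:ito}
\E[U(1+|X_\tau|,\tau)] \leq \alpha + \E \int_0^\tau U_y(1,t) dL_t \leq \alpha + q\alpha \, \E|X_\tau| .
\end{equation}

Next let $\Lambda = \frac12 \alpha q(q-1)$ and $\theta = (\alpha-1)/\Lambda$. We claim that
\begin{equation}
\label{eq:Delta}
\Delta(y,t) \geq (\alpha-1-\Lambda t)^+ = \alpha - 1 - \Lambda (t \wedge \theta), \qquad y \geq 1 .
\end{equation}
In the outer region \eqref{eq:hlower} gives $\Delta \geq y^{q-2}\left((\alpha-1)y^2 - \Lambda t\right)$. Together with $\Delta \geq 0$ this proves \eqref{eq:Delta} there. On the parabola $\Delta=0$, so the same bound shows that $\theta \leq \xi^{-2}$. In the inner region $t > \xi^{-2}$, and both sides of \eqref{eq:Delta} vanish.

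Combining \eqref{eq:ito} and \eqref{eq:Delta},
\[ \E\left[ (1+|X_\tau|)^q \right] - 1 - \kappa \E[\tau^p] \leq q\alpha \, \E|X_\tau| + \Lambda \E[\tau \wedge \theta] . \]
Lemma~\ref{lem:short} finishes the proof, because $q\alpha + \Lambda \sqrt{8\theta/\pi} = S$.
\end{proof}

The size of $S$ is controlled by the following estimate, which is proved in the appendix.

\begin{lem}
\label{lem:alpha}
If $q \geq 4$ and $\xi=z_q$ then $\alpha^2 \leq 2^{q-1} q^2/(q^2-1)$.
\end{lem}

\subsection{The sharp constant}

\begin{prop}
\label{prop:transfer}
Suppose $q = 2p \geq 4$, $\xi \geq z_q$ and $S \leq 2^{q-1}-1$. Let $\tau \in L^p$ be a stopping time and let $\sigma_*$ be the antitone rule for $\sL(X_\tau)$. Then $\E[\sigma_*^p] \leq \gamma_p \kappa \, \E[\tau^p]$.
\end{prop}

\begin{proof}
Take two pairs $(a,b)$ and $(a',b')$ of the form $(G_-(u),G_+(1-u))$, labelled so that $a \leq a'$ and $b \geq b'$. Then $a \wedge b \leq a' \vee b'$ and $a' \wedge b' \leq a \vee b$. Hence there is a single $m \in (0,\infty)$ such that $a \wedge b \leq m \leq a \vee b$ for all these pairs. By Brownian scaling we may suppose that $m=1$.

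Let $\psi(x) = ((1+x)^q-1)/x$ and suppose $0<a \leq 1 \leq b$. The quantity
\[ \psi(b) - \frac{(a+b)^q}{b} = q \int_a^1 \frac{(s+b)^{q-1}}{b} ds - \frac1b \]
is non-decreasing in $b$, since $(q-2)b \geq s$ in the integral. Its value at $b=1$ is $2^q - 2 - a\psi(a)$, which is at least $2^q-2-\psi(a)$. By Lemma~\ref{lem:C},
\[ C_p(a,b) \leq \gamma_p \left[ \psi(a) + \psi(b) - (2^q-2) \right] . \]
By symmetry this also holds when $b \leq 1 \leq a$, and so it holds almost surely under the antitone coupling. Using \eqref{eq:cost} and $\E|X_\tau|=2c$,
\[ \E[\sigma_*^p] \leq \gamma_p \left\{ \E\left[ (1+|X_\tau|)^q \right] - 1 - (2^{q-1}-1) \E|X_\tau| \right\} . \]
Now apply Proposition~\ref{prop:remainder}.
\end{proof}

\begin{thm}
\label{thm:sharp}
For $p \geq 1$ we have $K_p \geq \lambda_p$. For $p \geq 5$ and every stopping time $\tau \in L^p$, the antitone rule for $\sL(X_\tau)$ satisfies $\|\sigma_*\|_p \leq \lambda_p \|\tau\|_p$. In particular $K_p=\lambda_p$ for $p \geq 5$.
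\end{thm}

\begin{proof}
By \eqref{eq:cost} and the lower bound in Lemma~\ref{lem:C},
\begin{equation}
\label{eq:lower}
\E[\sigma^p] \geq \gamma_p \, \E|X_\sigma|^{q} \qquad \text{for all } \sigma \in \sT_R .
\end{equation}
The right side depends only on the stopped law, so \eqref{eq:davis} gives $K_p^p \geq \gamma_p z_q^{\,q} = \lambda_p^p$.

Now let $q \geq 10$ and $\xi=z_q$. By Lemma~\ref{lem:alpha},
\[ S \leq \left( 1 + \frac{2}{\sqrt\pi} \right) q \alpha \leq \left( 1 + \frac{2}{\sqrt\pi} \right) \frac{10}{\sqrt{99}} \, q \, 2^{(q-1)/2} \leq 2.14 \, q \, 2^{(q-1)/2} . \]
Moreover $2.14\,q \leq 2^{(q-1)/2}-1$. Indeed, at $q=10$ this reads $21.4 \leq 21.62\ldots$, and thereafter the right side has derivative greater than $7$. Hence $S \leq 2^{q-1}-1$, and Proposition~\ref{prop:transfer} applies with $\kappa = z_q^{\,q}$.
\end{proof}

\subsection{Examples}

\subsubsection{Optimal stopping with a cost of waiting}

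We prove Corollary~\ref{cor:stop}. If $k' \leq k/\lambda_p^p$ then $V_{k'}(\sigma_*) \geq V_k(\tau)$ by Theorem~\ref{thm:sharp}. If $k' > k/\lambda_p^p$, take $u(x) = k' \gamma_p |x|^{2p}$. By \eqref{eq:lower} we have $V_{k'} \leq 0$ on $\sT_R \cap L^p$, with equality for $\sigma=0$. By \eqref{eq:davis} there is a bounded $\tau$ with $V_k(\tau)>0$, and Brownian scaling multiplies this value by an arbitrary positive number.

\subsubsection{The third and fourth moments}

Here we apply Proposition~\ref{prop:transfer} with $\xi$ a little larger than $z_q$. The functions $h_s$ in \eqref{eq:constants} are the Hermite polynomials
\begin{align*}
h_4 &= x^4-6x^2+3, & h_5 &= x^5-10x^3+15x, \\
h_6 &= x^6-15x^4+45x^2-15, & h_7 &= x^7-21x^5+105x^3-105x .
\end{align*}
Substitution gives the following values.
\[
\begin{array}{c|ccccccc}
p & \gamma_p & z_q^2 & \xi^2 & \alpha & S & 2^{q-1}-1 & \kappa \\ \hline
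3 & 1/5 & 11.0506\ldots & 14 & 2.7605\ldots & <30.2 & 31 & <1587.4 \\
4 & 17/105 & 17.1772\ldots & 17.6 & 7.9032\ldots & <125.7 & 127 & <87542
\end{array}
\]
The bounds on $K_3$ and $K_4$ in \eqref{eq:table} follow from $\lambda_p \leq K_p \leq (\gamma_p\kappa)^{1/p}$.

\section{The second moment of the Hall embedding}

Let $a_j$ and $b_j$ be the $j$th moments of $\nu_-$ and $\nu_+$. Since $\E[\tau_{a,b}^2] = ab(a^2+3ab+b^2)/3$, formula \eqref{eq:cost} with the product coupling gives
\begin{equation}
\label{eq:hall}
\E[\sigma_H^2] = \frac13 \E[X_\tau^4] + \frac{4c}{3} (a_1b_2 + b_1a_2) .
\end{equation}
Let $w = 7.9530\ldots$ be the unique solution in $(3,\infty)$ of $\pi(w-3)^3=48w$.

\begin{thm}
\label{thm:hall}
For every stopping time $\tau \in L^2$, the Hall embedding of $\sL(X_\tau)$ satisfies
\[ \E[\sigma_H^2] \leq \frac{w(w-1)}{w-3} \, \E[\tau^2], \]
and the constant cannot be reduced. In particular $\sqrt2+\sqrt3 \leq K_2 < 3.342$.
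\end{thm}

\begin{proof}
Fix $m_+,m_-,r>0$ and let $\theta=r/w$. Let $m(x)$ be $m_+$ for $x>0$ and $m_-$ otherwise, and put
\[ Q(x) = x^2 + 2m(x)|x|, \qquad Z_t = Q(X_t) + r - wt . \]
Then $(Q')^2 = 4(Q+m^2)$ away from zero, and by Tanaka's formula
\begin{equation}
\label{eq:dZ}
dZ_t = Q'(X_t) dX_t - (w-1) dt + (m_+ + m_-) dL_t .
\end{equation}
The coefficient of $dt$ in $d(Z^+)^2$ is $I_{\{Z>0\}} [ 4(Q+m^2) - 2(w-1)Z ]$. The bracket is positive when $Z \leq 0$, so removing the indicator increases this coefficient. Also $Z^+ \leq r$ on the support of $dL$. The stochastic integral has mean zero at $\tau$, by the Burkholder--Davis--Gundy and H\"older inequalities, because $\sqrt\tau$ and $\sup_{t \leq \tau}|X_t|$ lie in $L^4$. Therefore
\begin{equation}
\label{eq:Zup}
\E[(Z_\tau^+)^2] \leq r^2 + \E \int_0^\tau \left[ 4Q(X_t) + 4m(X_t)^2 - 2(w-1)Z_t \right] dt + 4cr(m_+ + m_-) .
\end{equation}
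In the other direction, $(Z_\tau^+)^2 \geq ((r-w\tau)^+)^2 = r^2 - 2w^2 \int_0^\theta (\tau \wedge s) ds$. By Lemma~\ref{lem:short},
\begin{equation}
\label{eq:Zdown}
\E[(Z_\tau^+)^2] \geq r^2 - \frac{16c}{3} \sqrt{\frac{2w}{\pi}} \, r^{3/2} .
\end{equation}
It\^o's formula also gives $\E[\tau] = c(a_1+b_1)$, $\E \int_0^\tau m(X_t)^2 dt = c(m_+^2b_1 + m_-^2a_1)$ and
\[ J := 2\, \E \int_0^\tau Q(X_t) dt = \frac13 \E[X_\tau^4] + \frac{4c}{3} (m_+b_2 + m_-a_2) . \]
Comparing \eqref{eq:Zup} with \eqref{eq:Zdown} we find
\begin{equation}
\label{eq:J}
(w-3) J \leq w(w-1) \E[\tau^2] + cR,
\end{equation}
where
\[ R = 4(m_+^2b_1 + m_-^2a_1) - 2(w-1) r (a_1+b_1) + 4r(m_+ + m_-) + \frac{16}{3} \sqrt{\frac{2w}{\pi}} \, r^{3/2} . \]
Let $\ell = a_1+b_1$ and choose $m_+=a_1$, $m_-=b_1$ and $r = \pi(w-3)^2\ell^2/(32w)$. Then $J=\E[\sigma_H^2]$ by \eqref{eq:hall}, and
\[ R = 4a_1b_1\ell - \frac{\pi(w-3)^3}{48w} \ell^3 = -\ell (a_1-b_1)^2 \leq 0 . \]
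This proves the inequality.

For sharpness, fix instead $m_\pm=1$ and $r = \pi(w-3)^2/(8w)$. For $0<\epsilon<\theta$ let
\[ \tau = \inf \{ t \geq \epsilon : X_t=0 \text{ or } Z_t=0 \} . \]
We have $Z>0$ on $[0,\theta)$, and hence on $[0,\tau)$. Since $w>7$, there is a constant $t_0$ such that $X_t^2 \geq 7t$ whenever $t_0 \leq t \leq \tau$. So up to time $\tau$ the martingale $X_t^4-6tX_t^2+3t^2$ is at least $t^2$ minus a constant. It follows that $\tau \in L^2$. In both modes of stopping, $Z_\tau = (r-w\tau)^+$.

Let $\epsilon \downarrow 0$. We have $L_\tau=L_\epsilon$, so $2c = \sqrt{2\epsilon/\pi}$ and \eqref{eq:Zup} is an equality up to $o(c)$. By the arcsine law, $\Prob(\tau>t) = \frac2\pi \arcsin \sqrt{\epsilon/t}$ for $\epsilon<t<\theta$. Hence $\E[\tau \wedge s]/(2c) \to \sqrt{8s/\pi}$ for $0<s \leq \theta$. By bounded convergence \eqref{eq:Zdown} is also an equality up to $o(c)$, and then so is \eqref{eq:J}.

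Taking expectations in \eqref{eq:dZ} gives $(w-1)\E[\tau] = 4c + w\E[\tau \wedge \theta]$. Since $w\sqrt{8\theta/\pi} = w-3$, symmetry yields $a_1 = b_1 = \E[\tau]/(2c) \to 1$. Consequently $R \to 0$ and $\E[\sigma_H^2]/J \to 1$. Finally $J \geq \frac83 c b_1^2$, so the $o(c)$ terms are negligible compared with $J$. Thus $\E[\sigma_H^2]/\E[\tau^2] \to w(w-1)/(w-3)$.
\end{proof}

\section{Discussion}

Among all integrable embeddings of a given law, the embedding of Root~\cite{Root} is the smallest in convex order, by a theorem of Rost~\cite{Rost}. Theorem~\ref{thm:order} is the counterpart of this fact within $\sT_R$, and $K_p$ is the worst ratio between the two optima. The idea of comparing two-point decompositions of a centred law by a rearrangement inequality appears in Pinelis~\cite{Pinelis}, who shows that the monotone decomposition is extremal for supermodular functions of the two points. What Theorem~\ref{thm:order} adds is that every convex cost of waiting leads to a function of this kind.

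Moments and tails of the duration of particular randomized threshold rules were studied by Sawyer~\cite{Sawyer72,Sawyer74}. Those estimates are in terms of the target law, and we know of no earlier sharp comparison with the duration of a competing rule. When $\xi=z_q$, the function $U$ in Proposition~\ref{prop:remainder} is that of Davis~\cite{Davis}, and our lower bound relies on the sharpness of his inequality. The matching upper bound holds because the antitone rule gains a term of order $2^q \E|X_\tau|$, while the remainder costs only $O(q2^{q/2}) \E|X_\tau|$.

Suppose $X$ is instead a regular local-martingale diffusion started in the interior of its state space, as in \cite{HHZ}, and that duration is measured by quadratic variation. After a time change, $X$ is a Brownian motion run until it leaves an interval, and Theorem~\ref{thm:sharp} continues to hold. For the upper bound, the thresholds of $\sigma_*$ lie in the support of the target. For the lower bound, nearly optimal times in \eqref{eq:davis} may be truncated at the exit from a large interval and then rescaled. We make no claim about calendar time for other diffusions.

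Henderson et al~\cite{HHZ} observe that an agent who stops only at new extremes may be targeting any attainable law. Durations are more informative. By \eqref{eq:lower}, every rule in $\sT_R$ satisfies $\E[X_\sigma^4] \leq 3\E[\sigma^2]$, whereas for general rules the best constant is $15+6\sqrt6$, almost ten times as large.

It remains open where the formula $K_p=\lambda_p$ begins to hold, and in particular whether $K_2 = \sqrt2+\sqrt3$. Theorem~\ref{thm:hall} shows that the Hall embedding does not achieve this value.

\appendix
\section{Other results}

\subsection{An estimate for parabolic cylinder functions}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
Write $D=D_q$, $z=z_q$, $s=q-1$ and $W(x) = q+\frac12-\frac{x^2}{4}$, so that $D''=-WD$.

First we show that $z^2 \leq 4s$. The function $g(x) = (x-z)e^{-(x-z)^2/4}$ satisfies $g'' = (\frac14 (x-z)^2 - \frac32) g$. Both $D$ and $g$ vanish at $z$ and are positive beyond it. Therefore
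\[ 0 = \int_z^\infty (D''g - Dg'') dx = \int_z^\infty \left( \frac{x^2-(x-z)^2}{4} - s \right) Dg \, dx \geq \left( \frac{z^2}{4} - s \right) \int_z^\infty Dg \, dx . \]

In particular $W>0$ on $[0,z]$. Following the classical method of Sonin, put $\Sigma = D^2 + (D')^2/W$. Then $\Sigma' = x (D')^2/(2W^2) \geq 0$ on $[0,z]$, so $D'(z)^2 \geq W(z)\Sigma(0)$. The values at the origin are (see \cite[Chapter 12]{NIST})
\[ D(0) = \frac{2^{q/2}}{\sqrt\pi} \Gamma\left( \frac s2+1 \right) \cos \frac{\pi q}{2}, \qquad D'(0) = \frac{2^{(q+1)/2}}{\sqrt\pi} \Gamma\left( \frac q2+1 \right) \sin \frac{\pi q}{2} . \]
Stirling's bound $\Gamma(y+1)^2 \geq 2\pi y (y/e)^{2y}$ gives
\[ \Sigma(0) \geq \min \left\{ 2s \left( \frac se \right)^s, \ \frac{2q}{q+\frac12} \left( \frac qe \right)^q \right\} = 2s \left( \frac se \right)^s , \]
where the equality holds because $q \log(q/s) \geq 1+\frac{1}{2q} \geq 1 + \log(1+\frac{1}{2q})$.

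Since $D'(z) = q e^{-z^2/4} h_s(z)$, we obtain, with $u = z^2/4 \in (0,s]$,
\[ \alpha^2 = \frac{q^2 z^{2s} e^{-z^2/2}}{D'(z)^2} \leq \frac{q^2 4^s}{\Sigma(0)} \cdot \frac{u^s e^{-2u}}{s+\frac32-u} . \]
The last fraction has logarithmic derivative $s/u - 2 + (s+\frac32-u)^{-1}$. This is convex in $u$, and negative at both $u=(s+1)/2$ and $u=s$. Hence the fraction attains its maximum over $(0,s]$ at some $u \leq (s+1)/2$. There its denominator is at least $(q+1)/2$, and its numerator is at most $(s/(2e))^s$. Thus $\alpha^2 \leq 2^s q^2/(s(q+1))$, as required.
\end{proof}

\subsection{Moments of order close to one}

\begin{prop}
\label{prop:near1}
There is $p_0>1$ such that $K_p>\lambda_p$ for $1<p<p_0$.
\end{prop}

\begin{proof}
Let $0<\epsilon<1$, and let $\tau$ wait until $|X|=\epsilon$ and then until $|X| \in \{0,1\}$. By \eqref{eq:upper}, $\|\tau\|_p \leq \epsilon^2 \|\tau_{1,1}\|_p + (\gamma_p\epsilon)^{1/p}$. Here $\nu_-=\nu_+=\delta_1$ and $c=\epsilon/2$. So every $\sigma \in \sT_R$ with the same stopped law has $\E[\sigma^p] = \epsilon \E[\tau_{1,1}^p] \geq \epsilon$. Letting $\epsilon \downarrow 0$ gives $K_p^p \geq 1/\gamma_p$.

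It is therefore enough to show that $\log \gamma_p + p \log z_{2p}$, which vanishes at $p=1$, has a negative derivative there. From \eqref{eq:lambda},
\[ \left. \frac{d}{dp} \log \gamma_p \right|_{p=1} = \frac{\log 4}{3} + \log \frac{2}{\pi^2} + \Gamma'(2) + \frac{2\zeta'(2)}{\zeta(2)} = -1.851\ldots \]
Let $\phi=\Phi'$. We have $(\phi h_q')' = -q\phi h_q$ and $h_2(x)=x^2-1$, so integration by parts gives $2\phi(1)h_q(1) = -(q-2) \int_1^\infty \phi h_q h_2 \, dx$. Hence
\[ \left. \frac{\partial}{\partial q} h_q(1) \right|_{q=2} = -\frac{1}{2\phi(1)} \int_1^\infty (x^2-1)^2 \phi(x) dx = -\left( 1 + \frac{1-\Phi(1)}{\phi(1)} \right) = -1.655\ldots \]
The proof that $z_q^2 \leq 4(q-1)$ is valid for all $q \geq 2$. So for $q$ near $2$ the zero $z_q$ is the continuation of the simple zero of $h_2$ at $1$. Since $h_2'(1)=2$ and $q=2p$, the implicit function theorem shows that $p \log z_{2p}$ has derivative $1.655\ldots$ at $p=1$. The derivative of $\log \gamma_p + p \log z_{2p}$ is thus negative.
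\end{proof}

\end{document}
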